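# Certifying with One Gradient: A Short Proof of the $\mathcal S$-Certificate Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradients of a classifier limit which perturbations can change its prediction. Petrov et al. (2023) made this precise with their $\mathcal S$-certificate theorem, which turns arbitrary bounded sets of gradients into possibly asymmetric certified regions. Their proof estimates each class score by integration and combines the estimates through lemmas on support functions and polar sets. We show that all of these steps can be skipped. Applied to the difference of two scores, the mean value theorem produces one of the linear constraints that define the certificate, and that constraint is the desired conclusion. We also derive their ensemble certificate from a single averaged inequality, without derivatives, convex hulls or induction.

## 1. Introduction

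A robustness certificate is a set of perturbations that provably preserve a prediction. Lipschitz certificates reduce the gradients of a classifier to a bound on their norm, so they always certify a norm ball. Petrov et al. (2023) keep the whole set of gradients instead. Their main result, the $\mathcal S$-certificate theorem, certifies an intersection of polar sets and is the basis of their theory of ensembles.

Their proof is elementary but has several stages. It bounds each score from above and below, combines the bounds for two classes, and rewrites the result as a polar set. The extension to ensembles then passes from such bounds back to gradients, through convex hulls, and forward again. This leads to two questions:

i. *Can the certificate be obtained without estimating the individual scores?*

ii. *Can an ensemble be certified without returning to its gradients?*

We answer both in Sections 3 and 4:

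i. Yes. For a given perturbation and rival class, a *single gradient* determines exactly whether the rival overtakes the prediction. The certificate contains a constraint for that gradient by definition. This proves the whole theorem, in its class-wise and uniform forms at once.

ii. Yes. Each constituent supplies a lower bound on its own score difference, and the ensemble certificate is the set where the *weighted average* of these bounds is non-negative.

Together, these arguments cover all four theorems of Petrov et al. We assume no result from their paper.

## 2. Related work

**Certificates from gradients.** The closest earlier argument is that of Hein & Andriushchenko (2017, Theorem 2.1). For continuously differentiable classifiers, they integrate the gradient of a class difference along a segment and apply Hölder's inequality to certify an $\ell_p$ ball. We take from them the idea of following the class difference along the segment. Weng et al. (2018) use Lipschitz constants of class differences, Eiras et al. (2022) treat general norms, and Brau et al. (2026) give a recent account of Lipschitz certification. These certificates are all norm balls. For general gradient sets, the only earlier proof we know is that of Petrov et al. (2023).

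**Mean value enclosures.** Combining the mean value theorem with a set that encloses the derivative is classical. It underlies the mean value form of interval analysis (Moore, 1966). Our contribution is to observe that nothing more is needed for $\mathcal S$-certificates.

**Certificates for ensembles.** Zhang et al. (2019) certify weighted ensembles by averaging affine lower bounds on the margins of the constituents. Section 4 applies the same principle to $\mathcal S$-Lipschitz bounds. Yang et al. (2022) give robustness conditions for ensembles under a curvature assumption.

## 3. $\mathcal S$-Certificates with One Gradient

We first recall the setting of Petrov et al. (2023). Appendix A lists the notation and Appendix C contains the proofs.

### 3.1. Robustness and Polar Sets

Consider a classifier $f:\mathbb R^d\to\mathbb R^K$ with $K\ge2$ and an input $x$. Let $c_A$ be a class with the highest score at $x$, and let $c_B$ have the highest score among the others. The *prediction gaps* $r_i=f_{c_A}(x)-f_i(x)$ then satisfy $0\le r_{c_B}\le r_i$ for $i\ne c_A$.

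> **Definition 1 (Robustness).** The classifier $f$ is *robust* at $x$ against $\delta$ if $c_A$ is still a top class at $x+\delta$, that is, $f_i(x+\delta)\le f_{c_A}(x+\delta)$ for all $i$.

Petrov et al. write this as an equality of $\arg\max$ values and leave ties implicit. Their certificates are closed and can touch the decision boundary, so ties have to be allowed (Appendix B.1). We also show that ties cannot arise in the interior of a certificate when $c_A$ is unique.

Throughout, sets denoted by $\mathcal S$ are non-empty bounded subsets of $\mathbb R^d$. They need not be closed, convex or symmetric. We write $\rho_{\mathcal S}(\delta)=\sup_{s\in\mathcal S}s^\top\delta$, and $\oplus$ denotes the Minkowski sum.

> **Definition 2 ($\mathcal S$-Lipschitz function).** A function $h:\mathbb R^d\to\mathbb R$ is *$\mathcal S$-Lipschitz* if
> $$h(x+\delta)-h(x)\le\rho_{\mathcal S}(\delta)\qquad\text{for all }x,\delta\in\mathbb R^d.$$

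The original definition reads $-\rho_{\mathcal S}(x-y)\le h(y)-h(x)\le\rho_{\mathcal S}(y-x)$ for all $x,y$. It is the same condition, because exchanging $x$ and $y$ turns either inequality into the other.

> **Definition 3 (Polar set).** For $r\ge0$,
> $$(\mathcal S)^r=\{\delta:\rho_{\mathcal S}(\delta)\le r\}=\{\delta: s^\top\delta\le r\ \text{ for every }s\in\mathcal S\}.$$

### 3.2. The Certificate Theorem

> **Theorem 1 ($\mathcal S$-certificates; Petrov et al., 2023, Theorem 1).** Suppose that every score $f_i$ is differentiable, with all its gradients in $\mathcal S_i$. Then $f_i$ is $\mathcal S_i$-Lipschitz, and at any input $x$ the classifier is robust against every $\delta$ in
> $$Q_{\mathsf{CW}}=\bigcap_{i\ne c_A}(\mathcal S_i\oplus-\mathcal S_{c_A})^{r_i}.$$
> If $\mathcal S$ contains all the $\mathcal S_i$, it is robust against every $\delta$ in
> $$Q_{\mathsf U}=(\mathcal S\oplus-\mathcal S)^{r_{c_B}}.$$
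> If $c_A$ is the only top class at $x$, it is also the only one at $x+\delta$ for $\delta$ in the interior of either set.

The theorem rests on one identity. For some point $z$ between $x$ and $x+\delta$,
$$f_i(x+\delta)-f_{c_A}(x+\delta)=s^\top\delta-r_i,\qquad s=\nabla f_i(z)-\nabla f_{c_A}(z).$$
The inequality $s^\top\delta\le r_i$ is one of the constraints that define $Q_{\mathsf{CW}}$, so nothing is left to estimate.

Conversely, every constraint is needed. Petrov et al. show this for two classes in the uniform case, and their affine construction works in general.

> **Proposition 1 (Tightness).** For each $\delta\notin Q_{\mathsf{CW}}$, some affine classifier with gradients in the sets $\mathcal S_i$ has the same scores as $f$ at $x$ and is not robust against $\delta$.

Taking every $\mathcal S_i$ equal to $\mathcal S$ gives the corresponding statement for $Q_{\mathsf U}$.

## 4. Robustness of Ensembles by Averaging

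Take $N\ge1$ classifiers $f^1,\dots,f^N$ and form
$$g=\sum_{j=1}^N\alpha_jf^j,\qquad\alpha_j\ge0,\qquad\sum_{j=1}^N\alpha_j=1.$$
Let $c$ be a top class of $g$ at $x$, and put $r_i^g=g_c(x)-g_i(x)$. In this section we assume only that each class difference $f_i^j-f_k^j$ with $i\neq k$ is $\mathcal S^j_{i-k}$-Lipschitz.

### 4.1. Certification by an Averaged Bound

> **Theorem 2 (Ensemble certificates; Petrov et al., 2023, Theorems 2 and 3).** The ensemble $g$ is robust at $x$ against every $\delta$ in
> $$Q_g=\bigcap_{i\ne c}\left(\alpha_1\mathcal S^1_{i-c}\oplus\dots\oplus\alpha_N\mathcal S^N_{i-c}\right)^{r_i^g}.$$
> If $c$ is the only top class at $x$, it is also the only one at $x+\delta$ for $\delta$ in the interior of $Q_g$.

The case $N=1$ is their class-difference certificate, and $N\ge2$ is their addition theorem. We treat them together using the quantities
$$m_i^j(\delta)=f_c^j(x)-f_i^j(x)-\rho_{\mathcal S^j_{i-c}}(\delta),\qquad i\ne c.\tag{1}$$
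Here $m_i^j(\delta)$ is a lower bound on the lead of class $c$ over class $i$ in the $j$-th constituent after the perturbation. It may be negative, since only its weighted average matters.

### 4.2. Certification When the Constituents Agree

Let $Q_j$ be the certificate that Theorem 2 gives for $f^j$ alone. The constituents are in the *uniform mode* if $\mathcal S^j_{i-k}=\mathcal S^j\oplus-\mathcal S^j$ for all $i\ne k$. In that case $Q_j$ is the set $Q_{\mathsf U}$ for $f^j$.

> **Theorem 3 (Agreeing constituents; Petrov et al., 2023, Theorem 4 and Section 4.2).** Suppose that all constituents predict $c$ at $x$. Then $\bigcap_jQ_j\subseteq Q_g$. If they are also in the uniform mode and share a second class $c_B$, then
> $$\bigcap_jQ_j\subseteq Q_g\subseteq\bigcup_jQ_j.$$

Both inclusions hold because an average lies between its smallest and largest terms. This is also the substance of the original argument, which we include to show that it follows from the same quantities (1).

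## 5. Discussion

**The intermediate steps disappear.** The table compares what each proof uses.

| Claim | Petrov et al. (2023) | This paper |
|---|---|---|
| Gradients give $\mathcal S$-Lipschitzness | An integral representation and two chains of estimates | The mean value theorem for $f_i$ |
| Class-wise certificate | The previous claim for two classes, a reflection lemma for $\rho$, and an addition lemma for $\rho$ | The mean value theorem for $f_i-f_{c_A}$ |
| Uniform certificate | The class-wise certificate and two monotonicity properties of polar sets | The same identity and $r_{c_B}\le r_i$ |
| Ensemble certificate | A scaling lemma, a converse lemma placing gradients in a convex hull, two properties of convex hulls, two earlier theorems, and induction | A weighted sum of Definition 2, with suprema taken term by term |

Compared with the argument of Hein & Andriushchenko (2017), the proof of Theorem 1 needs no integral, Hölder's inequality or continuity of the gradient.

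**The mean value theorem conceals no work.** Its one-sentence derivation is included in Appendix C. Some such fact is unavoidable, since for $d=1$ and $\mathcal S_i$ an interval, the first assertion of Theorem 1 is the mean value inequality.

**Ensembles need no derivatives.** The original proof of the addition theorem differentiates the constituents and places their gradients in convex hulls, a step that requires the hulls to be closed (Appendix B.2). Our proof omits this step. It therefore applies directly to non-differentiable constituents such as ReLU networks.

**Limitations.** The certificates are those of Petrov et al., and we do not enlarge them. Nor do we revisit their separate propositions on how much robustness an ensemble can gain or lose.

## 6. Conclusion

An $\mathcal S$-certificate is a family of linear constraints, one for each possible difference of gradients. For any perturbation and rival class, the mean value theorem selects a constraint that decides the outcome, which proves the certificate theorem. The ensemble theorems follow by averaging the inequality that defines $\mathcal S$-Lipschitzness.

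## A. List of symbols

| Symbol | Meaning |
|---|---|
| $f_i,\ f_i^j,\ g_i$ | Score of class $i$ for a classifier, a constituent and the ensemble |
| $c_A,\ c_B$ | First and second class at $x$ |
| $c$ | First class of the ensemble at $x$ |
| $r_i,\ r_i^g$ | Prediction gaps of $f$ and $g$ |
| $\rho_{\mathcal S},\ (\mathcal S)^r$ | Support function and polar set |
| $Q_{\mathsf{CW}},\ Q_{\mathsf U}$ | Class-wise and uniform certificates |
| $Q_j,\ Q_g$ | Certificates of $f^j$ and $g$ |
| $m_i^j(\delta)$ | Lower bound defined in (1) |

## B. Additional examples

### B.1. Ties on the boundary

Take the classifier $f_1(x)=x-1$, $f_2(x)=1-x$ used by Petrov et al., with $\mathcal S_1=\{1\}$ and $\mathcal S_2=\{-1\}$. At $x=-1$ it predicts class 2, with $Q_{\mathsf{CW}}=(-\infty,2]$. At $x=3$ it predicts class 1, with $Q_{\mathsf{CW}}=[-2,\infty)$. Both certificates reach the point $1$, where the scores tie. No single label at that point agrees with both predictions, so the theorem must be read as in Definition 1.

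### B.2. A gradient outside the convex hull

For the open interval $\mathcal S=(0,1)$ we have $\rho_{\mathcal S}(\delta)=\max\{\delta,0\}\ge\delta$. Hence $h(x)=x$ is $\mathcal S$-Lipschitz. Its derivative lies in the closure of the convex hull of $\mathcal S$, but not in the hull itself.

## C. Deferred Proofs

We use the mean value theorem in the following form. If $h:\mathbb R^d\to\mathbb R$ is differentiable and $x,\delta\in\mathbb R^d$, then
$$h(x+\delta)-h(x)=\nabla h(z)^\top\delta\qquad\text{for some $z$ between $x$ and $x+\delta$.}\tag{2}$$
Indeed, $t\mapsto h(x+t\delta)-t\,[h(x+\delta)-h(x)]$ has equal values at $0$ and $1$, so it has an extremum in $(0,1)$, where its derivative vanishes.

**Proof of Theorem 1 ($\mathcal S$-certificates).** For $h=f_i$, the right side of (2) is at most $\rho_{\mathcal S_i}(\delta)$, so $f_i$ is $\mathcal S_i$-Lipschitz.

For $h=f_i-f_{c_A}$ with $i\ne c_A$, we have $h(x)=-r_i$, and (2) becomes
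$$f_i(x+\delta)-f_{c_A}(x+\delta)=s^\top\delta-r_i,\qquad s=\nabla f_i(z)-\nabla f_{c_A}(z).\tag{3}$$
If $\delta\in Q_{\mathsf{CW}}$, then $s^\top\delta\le r_i$ because $s\in\mathcal S_i\oplus-\mathcal S_{c_A}$. If $\delta\in Q_{\mathsf U}$, then $s^\top\delta\le r_{c_B}\le r_i$ because $s\in\mathcal S\oplus-\mathcal S$. In both cases (3) is non-positive, which is robustness.

If $\delta$ is an interior point, then $\lambda\delta$ lies in the same certificate for some $\lambda>1$, so $s^\top\delta\le r_i/\lambda$. Hence (3) is negative whenever $r_i>0$. $\square$

*Remark (finitely many non-differentiable points).* Petrov et al. note that $f$ may be continuous and fail to be differentiable at finitely many points. To cover this case, cut the segment at those points and apply the mean value theorem to each piece, which needs differentiability only inside the piece. Then $h(x+\delta)-h(x)$ is a weighted average of finitely many values $\nabla h(z)^\top\delta$, so it is at most the largest of them. Thus (2) and (3) hold with $\le$ in place of $=$, which is all the proof uses.

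**Proof of Proposition 1 (Tightness).** Since $\delta\notin Q_{\mathsf{CW}}$, there are $i\ne c_A$, $s_i\in\mathcal S_i$ and $s_{c_A}\in\mathcal S_{c_A}$ with $(s_i-s_{c_A})^\top\delta>r_i$. Choose any $s_k\in\mathcal S_k$ for the other classes, and set $\tilde f_k(y)=f_k(x)+s_k^\top(y-x)$ for all $k$. Then
$$\tilde f_i(x+\delta)-\tilde f_{c_A}(x+\delta)=(s_i-s_{c_A})^\top\delta-r_i>0.\qquad\square$$

**Proof of Theorem 2 (Ensemble certificates).** By definition, $\delta\in Q_g$ means that $\sum_j\alpha_js_j^\top\delta\le r_i^g$ for every $i\ne c$ and all choices of $s_j\in\mathcal S^j_{i-c}$. Taking the supremum over each $s_j$ separately gives
$$\delta\in Q_g\iff\sum_j\alpha_jm_i^j(\delta)=r_i^g-\sum_j\alpha_j\rho_{\mathcal S^j_{i-c}}(\delta)\ge0\quad\text{for all }i\ne c.\tag{4}$$
Definition 2, applied to $f_i^j-f_c^j$, says that $f_c^j(x+\delta)-f_i^j(x+\delta)\ge m_i^j(\delta)$. Averaging over $j$, we get for $\delta\in Q_g$
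$$g_c(x+\delta)-g_i(x+\delta)\ge\sum_j\alpha_jm_i^j(\delta)\ge0.$$
If $\delta$ is an interior point, apply (4) to some $\lambda\delta\in Q_g$ with $\lambda>1$. This shows that the last sum is at least $(1-1/\lambda)r_i^g$, which is positive whenever $r_i^g>0$. $\square$

**Proof of Theorem 3 (Agreeing constituents).** As $f^j$ predicts $c$, we have $\delta\in Q_j$ exactly when $m_i^j(\delta)\ge0$ for all $i\ne c$. If this holds for every $j$, then $\delta\in Q_g$ by (4).

For the second inclusion, let $\delta\in Q_g$. By (4) with $i=c_B$, some $j$ has $m^j_{c_B}(\delta)\ge0$. In the uniform mode the last term of (1) does not depend on $i$, so for all $i\ne c$,
$$m_i^j(\delta)=m^j_{c_B}(\delta)+f^j_{c_B}(x)-f^j_i(x)\ge0.$$
Hence $\delta\in Q_j$. $\square$
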